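# A 1.9-Approximation for Metric Facility Location with Identical Hierarchical Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time 1.9-approximation algorithm for metric facility location with hierarchical facility costs. The cost tree may have any depth. Each non-root node must cost the same at all facilities, while the cost of the root, which is the opening cost, may vary. This improves the factor $4.237+\epsilon$ of Svitkina and Tardos [18], and also the factor 2.391 of Shmoys, Swamy and Levi [16] for two levels. Under the weaker assumption that some ordering of the facilities makes the cost of every non-root node non-decreasing, the same method gives a $(4+\epsilon)$-approximation at any depth. For that case, [16] gave a factor of 6 for two levels. Both of our bounds are relative to the natural linear programming relaxation.

## 1 Introduction

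An instance of metric uncapacitated facility location consists of clients and candidate facilities in a metric space, with a price for opening each facility. One has to decide which facilities to open, paying their prices and the distance from every client to its nearest open facility. The problem is NP-hard, and after three decades of work its approximation threshold is known to be about 1.463.

Much less is known when the price of a facility depends on whom it serves. Svitkina and Tardos [18] proposed a model in which services form a tree. A client can use a facility only if every service on its path to the root is installed there. For the case that all facilities have the same costs, they obtained a $(4.237+\epsilon)$-approximation by local search, and we know of no published improvement. Our main result lowers this factor to 1.9, and allows each facility to have its own opening cost.

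**Our models and methods.** We state the problem with costs that may depend on the facility, and then describe the two restrictions under which we approximate it.

**Definition 1.1** *An instance of* facility location with hierarchical facility costs *consists of facilities $\mathcal F$, clients $\mathcal D$, a metric $d$ on $\mathcal F\cup\mathcal D$, a tree $T$ with root $r$ and leaf set $\mathcal D$, and a cost $c_i(v)\ge 0$ for each facility $i$ and node $v$. For $D\subseteq\mathcal D$, let $T_D$ be the set of nodes on the paths from $r$ to the leaves in $D$. The goal is to find an assignment $f:\mathcal D\to\mathcal F$ minimizing*
$$\sum_{i\in\mathcal F}\ \sum_{v\in T_{f^{-1}(i)}}c_i(v)\;+\;\sum_{j\in\mathcal D}d(j,f(j)).$$
*The two terms are the* facility cost *and the* connection cost.

We call $c_i(r)$ the *opening cost* of $i$, and the values $c_i(v)$ with $v\ne r$ its *installation costs*. Write $i\preceq i'$ if $c_i(v)\le c_{i'}(v)$ for all $v\neq r$. The installation costs are *identical* if $i\preceq i'$ for all $i,i'$. They are *ordered* if every two facilities are comparable under $\preceq$. Opening costs are unrestricted in both cases. Without any assumption on installation costs, the problem is as hard as set cover [16].

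We prove a factor of 1.9 for identical installation costs (Theorem 4.7), which includes the setting of [18]. For ordered installation costs we prove $4+\epsilon$ (Theorem 4.8). Both algorithms are deterministic and round a linear program.

A solution specifies, for each node $v$, the set $S_v$ of facilities at which $v$ is installed. These sets must shrink along every path from the root. If one rounds the linear program node by node, a client may be pushed further away at each level.

To avoid this, we draw a single random sample of *tokens* for the whole tree. A token sits at a facility and has a *radius* at each node where it is present. If it is sampled, we promise that $S_v$ contains a facility within that radius. Often this promise follows from the promise of another sampled token, and then it costs nothing. Lower in the tree the other token may disappear, and the first token must pay for a facility itself. Radii only grow down the tree, so the promise at the parent supplies a suitable facility. Thus no error accumulates from level to level.

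The radii are defined in terms of one another. Roughly, once a facility is covered by tokens of total weight $m$, it releases tokens of its own up to weight $\varphi(m)$ per unit of fractional opening. Here $\varphi$ is a *rate function* that we are free to choose. Section 3 shows that the facility cost grows by a factor of essentially $\int_0^\infty\varphi(m)e^{-m}\,dm$. Section 4 bounds the connection cost and chooses $\varphi$.

**Motivation.** The applications described in [18] include stocking stores with nested categories of goods and storing files that can be compressed together. In such settings the price of a site often varies with its location even when the price of equipping it does not. This is the case of identical installation costs with arbitrary opening costs.

Svitkina and Tardos also note that data gathering in sensor networks leads to cost functions that are multiples of one another, a case their constant-factor algorithm does not cover. Costs of the form $c_i(v)=\lambda_i c(v)$ are ordered, so the factor $4+\epsilon$ applies to them for arbitrary $\lambda_i\ge0$.

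**Related work.** The first constant factor for uncapacitated facility location is due to Shmoys, Tardos and Aardal [17]. Randomized rounding [5, 3], combined with the greedy method of [9], led to Li's factor of 1.488 [11]. A recent $k$-median algorithm of OpenAI [14], built on the iterative rounding of Byrka et al. (see [4]), comes within any $\epsilon$ of the hardness threshold $1.463\ldots$ of Guha and Khuller [7]. Hajiaghayi, Mahdian and Mirrokni [8] attain the threshold itself. These algorithms produce a single set of facilities, and do not address the requirement that sets be nested.

The two-level problem was introduced by Shmoys, Swamy and Levi [16] and by Ravi and Sinha [15]. The ordering assumption comes from [16]. That paper gives a primal-dual 6-approximation for ordered installation costs and an LP-rounding 2.391-approximation for identical ones. Our theorems improve both factors and remove the restriction on depth.

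Hierarchical costs are submodular. For a general monotone submodular cost shared by all facilities, Abbasi et al. [1] improved the $O(\log|\mathcal D|)$ factor of [18] to $O(\log\log|\mathcal D|)$. Elmachtoub, Natura and Neuwohner [6] proved a matching lower bound in the value-oracle model. A constant factor therefore has to use more than submodularity.

Several of our ingredients have precedents. Splitting facilities into copies, sampling them, and derandomizing by conditional expectations are standard [5, 3]. Mettu and Plaxton [12] define a radius by accumulating weight, and process facilities in order of radius. An, Norouzi-Fard and Svensson [2] use one set of random clocks for a whole sequence of fractional solutions, and connect clients along long chains. Discarding a random seed that an earlier seed has already reached is the rule of the Johnson–Mehl growth model [10] and of the decompositions of Miller, Peng and Xu [13]. Extending an installation on a facility that already holds the ancestors is also the effect of the disperse move of [18]. To our knowledge, the recursive definition of the radii and its analysis are new.

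**Notation.** The parent of $v\neq r$ is $\mathrm{par}(v)$. For a set $S$ of facilities, $d(j,S)=\min_{i\in S}d(j,i)$. Distinct points may be at distance zero, and all input numbers are rational. Copies and tokens, defined below, each belong to a facility. When one of them appears in $d$ or $\preceq$, or as the subscript of $c$, it stands for its facility. We use the convention $e^{-\infty}=0$.

## 2 Linear programming relaxation

The variable $y_{iv}$ says that node $v$ is installed at facility $i$. For a leaf $j$, it also says that client $j$ is assigned to $i$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_{v\in T}\sum_{i\in\mathcal F}c_i(v)\,y_{iv}+\sum_{j\in\mathcal D}\sum_{i\in\mathcal F}d(i,j)\,y_{ij}\\
\text{subject to}\quad&\sum_{i\in\mathcal F}y_{ij}=1&&(j\in\mathcal D),\\
&y_{iv}\le y_{i,\mathrm{par}(v)}&&(i\in\mathcal F,\ v\ne r),\\
&0\le y_{iv}\le1&&(i\in\mathcal F,\ v\in T).
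\end{aligned}\tag{1}
$$

Every assignment gives a feasible solution of the same cost. Fix an optimal solution $y$ of polynomial encoding length, and put
$$F_v^*=\sum_i c_i(v)\,y_{iv},\qquad C_j^*=\sum_i d(i,j)\,y_{ij}.$$
The value of (1) is $F^*+C^*$, where $F^*=\sum_vF_v^*$ and $C^*=\sum_jC_j^*$.

Call a family of sets $S_v\subseteq\mathcal F$ *nested* if $S_v\subseteq S_{\mathrm{par}(v)}$ for all $v\ne r$.

**Lemma 2.1** *A nested family with $S_j\neq\emptyset$ for every client $j$ yields an assignment of cost at most $\sum_v\sum_{i\in S_v}c_i(v)+\sum_j d(j,S_j)$.*

**Proof.** Assign each client $j$ to a nearest facility of $S_j$. If facility $i$ pays for node $v$, then $i\in S_j$ for some leaf $j$ in the subtree of $v$. Hence $i\in S_v$. $\square$

We split the facilities into *copies*. For a facility $i$, let $\eta_1<\dots<\eta_l$ be the distinct positive values among the $y_{iv}$, and let $\eta_0=0$. The $k$-th copy of $i$ has *size* $\eta_k-\eta_{k-1}$, and it is *present* at $v$ if $y_{iv}\ge\eta_k$. Write $y_q$ for the size of copy $q$, and $y_{\min}$ for the smallest size.

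There are at most $|\mathcal F|\,|T|$ copies. A copy present at $v$ is present at all ancestors of $v$. The copies of $i$ present at $v$ have total size $y_{iv}$, so the copies present at a leaf have total size 1.

## 3 Tokens and the facility cost

This section describes the rounding and bounds its facility cost. It makes no assumption on the costs. We first define the tokens, then compute their radii, and then use a random sample of them to select the sets $S_v$.

### 3.1 Definition of a token

A *rate function* is a non-decreasing function $\varphi:[0,\infty)\to(0,\infty)$ for which
$$\gamma(\varphi)=\int_0^\infty\varphi(m)\,e^{-m}\,dm$$
is finite. We set $\varphi(\infty)=\infty$.

Fix a rate function and a rational constant $\delta\in(0,1)$. Let $K=\lceil1/\delta\rceil\cdot\lceil\log_2(1/(\delta y_{\min}))\rceil$, so that $e^{-K\delta}\le\delta y_{\min}$. Choose rational numbers $0=\Phi_{-1}\le\Phi_0\le\dots\le\Phi_{K-1}$ with
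$$\varphi((k+1)\delta)\le\Phi_k\le\varphi((k+1)\delta)+\delta\qquad(0\le k<K).$$
They can be obtained by approximating each value from above and taking running maxima.

Each copy $q$ has $K+1$ *tokens* $t=(q,k)$, for $k=0,\dots,K$. They are present at the same nodes as $q$. The *threshold* and the *weight* of $t=(q,k)$ are
$$\theta(t)=k\delta,\qquad w(t)=\begin{cases}y_q(\Phi_k-\Phi_{k-1})&\text{if }k<K,\\ \infty&\text{if }k=K.\end{cases}$$
The weight $w(W)$ of a set of tokens is the sum of their weights.

Each token $t$ is *sampled* independently with probability $\pi(t)=\min\{1,w(t)\}$. This is the only random step, and the same sample is used at every node.

**Lemma 3.1** *The tokens have the following properties.*

1. *For any set $W$ of tokens, the probability that none is sampled is at most $e^{-w(W)}$.*
2. *For any copy $q$ and any $m\in[0,\infty]$, the tokens of $q$ with threshold at most $m$ have total weight at least $y_q\varphi(m)$.*
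3. *For any copy $q$, the sum of $\pi(t)e^{-\theta(t)}$ over its tokens is at most $(e^\delta\gamma(\varphi)+2\delta)\,y_q$.*

**Proof.** The first property follows from independence and $1-\pi(t)\le e^{-w(t)}$.

For the second, the weight is infinite if $m\ge K\delta$. Otherwise it is $y_q\Phi_{\lfloor m/\delta\rfloor}\ge y_q\varphi(m)$.

For the third, the last token contributes $e^{-K\delta}\le\delta y_q$. Writing $e^{-k\delta}=\int_{k\delta}^\infty e^{-m}\,dm$, we see that the others contribute at most $y_q$ times
$$
\begin{aligned}
\sum_{k<K}(\Phi_k-\Phi_{k-1})e^{-k\delta}
&=\int_0^\infty\Phi_{\min\{\lfloor m/\delta\rfloor,\,K-1\}}\,e^{-m}\,dm\\
&\le\int_0^\infty\big(\varphi(m+\delta)+\delta\big)e^{-m}\,dm\;\le\; e^\delta\gamma(\varphi)+\delta.\qquad\square
\end{aligned}
$$

### 3.2 Finding the radii

At each node $v$, Algorithm 1 gives every token $t$ present at $v$ a *radius* $\rho_v(t)\in[0,\infty]$. A token of finite radius also receives a set $W_v(t)$ of *witnesses*. As in Dijkstra's algorithm, the values are fixed one at a time. The sample plays no part in this computation.

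---

**Algorithm 1** Finding the radii at node $v$

1. Declare all tokens present at $v$ unfixed.
2. For each unfixed token $t$, compute its *tentative radius*. This is the least real $z\ge0$ for which the set
$$\{t'\text{ fixed}:\ t'\preceq t,\ \ d(t,t')+\rho_v(t')\le z\}$$
has weight at least $\theta(t)$. It is $\infty$ if there is no such $z$.
3. If no unfixed token has a finite tentative radius, set $\rho_v(t)=\infty$ for all unfixed tokens and stop.
4. Otherwise choose an unfixed token $t$ with the smallest tentative radius $z$. Set $\rho_v(t)=z$, and let $W_v(t)$ be the set displayed in step 2. Declare $t$ fixed and return to step 2.

---

Tokens of threshold zero get radius zero. For every token $t$ of finite radius, $w(W_v(t))\ge\theta(t)$, and all witnesses of $t$ are fixed before $t$. In particular, $t\notin W_v(t)$.

The next lemma bounds a radius without reference to the order in which tokens were fixed.

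**Lemma 3.2** *Let $t$ be present at $v$, and let $0\le z<\infty$. Let $W$ be a set of tokens present at $v$ with $w(W)\ge\theta(t)$. If every $t'\in W$ satisfies $t'\preceq t$ and $d(t,t')+\rho_v(t')\le z$, then $\rho_v(t)\le z$.*

**Proof.** Tokens are fixed in non-decreasing order of radius. Indeed, just before a token is fixed with radius $\rho$, all tentative radii are at least $\rho$. The new token is not counted in step 2 for any value below $\rho$, so they remain at least $\rho$.

Suppose that $\rho_v(t)>z$. Every token of $W$ has radius at most $z$, so at some moment all of $W$ is fixed and $t$ is not. From then on the tentative radius of $t$ is at most $z$. Thus $t$ is eventually fixed with radius at most $z$, a contradiction. $\square$

**Lemma 3.3** *If $v\ne r$ and $t$ is present at $v$, then $\rho_{\mathrm{par}(v)}(t)\le\rho_v(t)$.*

**Proof.** We may assume $\rho_v(t)<\infty$, and we use induction on the order in which tokens are fixed at $v$. Every $t'\in W_v(t)$ is present at $\mathrm{par}(v)$. By the induction hypothesis,
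$$d(t,t')+\rho_{\mathrm{par}(v)}(t')\le d(t,t')+\rho_v(t')\le\rho_v(t).$$
Now apply Lemma 3.2 at $\mathrm{par}(v)$, with $W=W_v(t)$ and $z=\rho_v(t)$. $\square$

### 3.3 Selecting the facilities

Let $t$ be present at $v$ with $\rho_v(t)<\infty$. A facility $i$ *serves $t$ at $v$* if $i\preceq t$ and $d(i,t)\le\rho_v(t)$. The token $t$ is *active at $v$* if it is sampled and no token of $W_v(t)$ is sampled.

We build the sets from the top down:

- At the root, each active token selects its own facility.
- At a node $v\ne r$, each active token selects a facility of $S_{\mathrm{par}(v)}$ that serves it at $v$.

In both cases $S_v$ is the set of selected facilities.

**Lemma 3.4** *The selections can always be made, and they produce a nested family. For every node $v$, each sampled token present at $v$ with finite radius is served at $v$ by some facility of $S_v$.*

**Proof.** We use induction on the depth of $v$. An active token at the root is served by its own facility. If $t$ is active at $v\ne r$, then $t$ is sampled, and $\rho_{\mathrm{par}(v)}(t)\le\rho_v(t)<\infty$ by Lemma 3.3. By the induction hypothesis, some facility of $S_{\mathrm{par}(v)}$ serves $t$ at $\mathrm{par}(v)$, and hence also at $v$. So the selection is possible, $S_v\subseteq S_{\mathrm{par}(v)}$, and all active tokens are served.

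For the other sampled tokens of finite radius we use a second induction, on the order in which tokens are fixed at $v$. Such a token $t$ has a sampled witness $t'$. This witness was fixed earlier, so some $i\in S_v$ serves it. Then $i\preceq t'\preceq t$, and
$$d(i,t)\le\rho_v(t')+d(t',t)\le\rho_v(t).$$
Thus $i$ serves $t$ as well. $\square$

### 3.4 Bounding the facility cost

Let $X_v$ be the sum of $c_t(v)$ over the tokens $t$ that are active at $v$.

**Lemma 3.5** *For every node $v$,*
$$\sum_{i\in S_v}c_i(v)\le X_v\qquad\text{and}\qquad \mathbb E[X_v]\le(e^\delta\gamma(\varphi)+2\delta)\,F_v^*.$$

**Proof.** Suppose $t$ selects $i$ at $v$. If $v=r$, then $i$ is the facility of $t$, and otherwise $i\preceq t$. In either case $c_i(v)\le c_t(v)$, which gives the first inequality.

The set $W_v(t)$ does not depend on the sample, does not contain $t$, and has weight at least $\theta(t)$. By Lemma 3.1(1), $t$ is active at $v$ with probability at most $\pi(t)e^{-\theta(t)}$. By Lemma 3.1(3), a copy $q$ present at $v$ therefore contributes at most $(e^\delta\gamma(\varphi)+2\delta)\,y_qc_q(v)$ to $\mathbb E[X_v]$. The sum of $y_qc_q(v)$ over these copies is $F_v^*$. $\square$

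## 4 Arrival times and the connection cost

By Lemma 3.4, the connection cost of a client can be bounded from the radii at its own leaf alone. We derive one inequality for these radii, and apply it first to identical and then to ordered installation costs. Until Section 4.5 we fix a client $j$ and consider only the copies and tokens present at the leaf $j$. We write $h_q=d(j,q)$, so that
$$\sum_q y_q=1,\qquad\sum_q y_qh_q=C_j^*.$$

### 4.1 Definition of arrival times

The *arrival time* of a token $t$ is $d(j,t)+\rho_j(t)$. Let $Z_j$ be the smallest arrival time of a sampled token, or $\infty$ if no token is sampled. By Lemma 3.4, if $Z_j<\infty$ then $S_j\ne\emptyset$ and $d(j,S_j)\le Z_j$.

For a set $Q$ of copies and a real number $z$, let $M_Q(z)\in[0,\infty]$ be the total weight of the tokens of copies in $Q$ whose arrival time is at most $z$. This function is non-decreasing, vanishes for $z<0$, and does not depend on the sample. We write $M(z)$ when $Q$ consists of all copies. By Lemma 3.1(1),
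$$\mathbb E[Z_j]=\int_0^\infty\Pr[Z_j>z]\,dz\le\int_0^\infty e^{-M(z)}\,dz.\tag{2}$$

The next lemma says that weight which has arrived at $j$ brings in more weight from a copy $q$, after a delay of one round trip between $j$ and $q$.

**Lemma 4.1** *Let $q$ be a copy, and let $Q$ be a set of copies with $q'\preceq q$ for all $q'\in Q$. For every real $z\ge h_q$,*
$$M_{\{q\}}(z)\ge y_q\,\varphi\big(M_Q(z-2h_q)\big).$$

**Proof.** Every token $t'$ counted in $M_Q(z-2h_q)$ satisfies
$$d(q,t')+\rho_j(t')\le h_q+d(j,t')+\rho_j(t')\le z-h_q.$$
Since $z-h_q\ge0$, Lemma 3.2 applies. It shows that every token of $q$ with threshold at most $M_Q(z-2h_q)$ has radius at most $z-h_q$, and so has arrival time at most $z$. Lemma 3.1(2) bounds the weight of these tokens from below. $\square$

### 4.2 Bounding the connection cost: identical installation costs

With identical installation costs, we may take $Q$ in Lemma 4.1 to be the set of all copies. Suppose for a moment that all copies are at distance 1 from $j$. Then weight at least $\varphi(0)$ arrives by time 1, at least $\varphi(\varphi(0))$ by time 3, and so on. When the distances differ these rounds overlap, and we handle the overlap with a convex function.

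**Lemma 4.2** *Suppose the installation costs are identical. Let $L:[0,\infty)\to[0,\infty)$ be convex and non-increasing, and suppose that*
$$L(m)-L(\varphi(m))\ge e^{-m}\qquad\text{for all }m\ge0.\tag{3}$$
*Then $\mathbb E[Z_j]\le\big(L(0)+L(\varphi(0))\big)\,C_j^*$.*

**Proof.** Set $L(\infty)=0$, so that (3) also holds for $m=\infty$. For real $z$ define $\Psi(z)=L(\varphi(M(z)))$. Then $0\le\Psi(z)\le L(\varphi(0))$, and (3) gives
$$e^{-M(z)}\le L(M(z))-\Psi(z).\tag{4}$$

Let $x_q(z)=\varphi(M(z-2h_q))$ if $z\ge h_q$, and $x_q(z)=0$ otherwise. Summing Lemma 4.1 over the copies gives $M(z)\ge\sum_qy_qx_q(z)$. It follows that
$$L(M(z))\le\sum_qy_q\,L(x_q(z)).\tag{5}$$
This is immediate if $M(z)=\infty$. Otherwise all $x_q(z)$ are finite, and (5) follows from monotonicity and Jensen's inequality, since $\sum_q y_q=1$.

For $H\ge2\max_qh_q$ and any copy $q$,
$$
\begin{aligned}
\int_0^HL(x_q(z))\,dz&=h_qL(0)+\int_{-h_q}^{H-2h_q}\Psi(z)\,dz\\
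&\le h_q\big(L(0)+L(\varphi(0))\big)+\int_0^H\Psi(z)\,dz.
\end{aligned}
$$
Integrate (4) over $[0,H]$, and use (5) together with this bound. The integrals of $\Psi$ cancel, leaving
$$\int_0^He^{-M(z)}\,dz\le\big(L(0)+L(\varphi(0))\big)\sum_qy_qh_q.$$
Let $H\to\infty$ and apply (2). $\square$

### 4.3 Bounding the connection cost: a specific rate function

We take $L$ piecewise linear and choose $\varphi$ to satisfy (3). Let $a,b>0$ be parameters with $b\ge ae^{-a}$. Define breakpoints
$$m_0=0,\qquad m_k=a+(k-1)b\quad(k\ge1),$$
and let $\ell_k=m_{k+1}-m_k$. Thus $\ell_0=a$, and $\ell_k=b$ for $k\ge1$. Let $L$ be linear between consecutive breakpoints, with
$$L(m_k)=\sum_{l\ge k}e^{-m_l}.$$

For $0\le u\le\ell$, put
$$\psi_\ell(u)=e^\ell\max\{0,\ u/\ell+e^{-u}-1\}.$$
This function is convex and non-negative with $\psi_\ell(0)=0$, so it is non-decreasing. Also $\psi_\ell(\ell)=1$. Define
$$\varphi(m_k+u)=m_{k+1}+b\,\psi_{\ell_k}(u)\qquad(k\ge0,\ 0\le u\le\ell_k).\tag{6}$$
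On $[m_k,m_{k+1}]$, the function $\varphi$ rises from $m_{k+1}$ to $m_{k+2}$. It is therefore well defined, continuous, non-decreasing and of linear growth. In particular, it is a rate function.

**Lemma 4.3** *These functions $L$ and $\varphi$ satisfy the conditions on $L$ and $\varphi$ in Lemma 4.2. With*
$$B=\frac{e^{-a}}{1-e^{-b}},\qquad R(\ell)=\int_0^\ell\psi_\ell'(u)\,e^{-u}\,du,$$
*we have*
$$L(0)+L(\varphi(0))=1+2B,\qquad\gamma(\varphi)=a+b\,\big(R(a)+B\,R(b)\big).$$

**Proof.** The slope of $L$ on $[m_k,m_{k+1}]$ is $-e^{-m_k}/\ell_k$. These slopes are negative. They are non-decreasing in $k$, because $1/a\ge e^{-a}/b$ and $\ell_k=b$ for $k\ge1$. So $L$ is convex and decreasing.

Let $m=m_k+u$ with $0\le u\le\ell_k$. Then
$$L(m)-L(m_{k+1})=e^{-m_k}(1-u/\ell_k),$$
$$L(m_{k+1})-L(\varphi(m))=e^{-m_{k+1}}\psi_{\ell_k}(u)\ge e^{-m_k}(u/\ell_k+e^{-u}-1).$$
Adding these two lines gives (3).

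Since $\varphi(0)=a$, we have $L(\varphi(0))=B$ and $L(0)=1+B$. Finally, integration by parts gives
$$\gamma(\varphi)=\varphi(0)+\int_0^\infty\varphi'(m)e^{-m}\,dm=a+b\sum_{k\ge0}e^{-m_k}R(\ell_k),$$
which is the stated expression. $\square$

**Lemma 4.4** *For $a=1.35$ and $b=0.86$, we have $b\ge ae^{-a}$, $\ 1+2B<1.899$, and $\gamma(\varphi)<1.8995$.*

**Proof.** We use the bounds
$$e^a<3.85743,\qquad0.25924<e^{-a}<0.25925,$$
$$e^b<2.36317,\qquad0.42316<e^{-b}<0.42317.$$
They give $ae^{-a}<0.35<b$ and $B<0.25925/0.57683<0.4495$. This proves the first two claims.

Let $u_\ell$ be the largest zero of $\psi_\ell$. Substituting $x=e^{-u}$ gives
$$R(\ell)=e^\ell\int_{e^{-\ell}}^{e^{-u_\ell}}\Big(\frac1\ell-x\Big)\,dx.$$
The integrand is non-negative for $x\le1/\ell$. So for any $p$ with $e^{-u_\ell}\le p\le1/\ell$,
$$R(\ell)\le(pe^\ell-1)\Big(\frac1\ell-\frac{p+e^{-\ell}}2\Big).$$

For $\ell=b$ we may take $p=1$, and we get
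$$R(b)<1.36317\,(1.16280-0.71158)<0.6151.$$
For $\ell=a$, note that $0.633/1.35<0.469$ and $e^{-0.633}=0.530996\ldots<0.531$. Hence $\psi_a(0.633)=0$, and we may take $p=0.531$. This gives
$$R(a)<1.04830\,(0.74075-0.39512)<0.3624.$$
By Lemma 4.3,
$$\gamma(\varphi)<1.35+0.86\,(0.3624+0.4495\cdot0.6151)<1.8995.\qquad\square$$

### 4.4 Bounding the connection cost: ordered installation costs

When the costs are only ordered, a token can have witnesses only at facilities that are no more expensive than its own. We compensate with a rate function that grows faster.

**Lemma 4.5** *Suppose the installation costs are ordered, and let $\varphi(m)=2e^{m/2}$. Then $\gamma(\varphi)=4$ and $\mathbb E[Z_j]\le3C_j^*$.*

**Proof.** We have $\gamma(\varphi)=\int_0^\infty2e^{-m/2}\,dm=4$.

Number the copies $1,\dots,n$ so that $q'\preceq q$ whenever $q'\le q$. Write $M_q=M_{\{1,\dots,q\}}$, with $M_0=0$, and let $U_q(z)=e^{-M_q(z)/2}$. Then $U_q(z)\in[0,1]$ is non-increasing in both $q$ and $z$, and $U_n(z)^2=e^{-M(z)}$. We claim that for all $z\ge0$,
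$$e^{-M(z)}\le\sum_{q:\,h_q>z}y_q+\sum_{q:\,h_q\le z}y_q\big(U_q(z-2h_q)-U_q(z)\big).\tag{7}$$

The right-hand side is non-negative, so we may assume $M(z)<\infty$. Let $\xi_q=U_q(z)/U_q(z-2h_q)$ if $h_q\le z$, and $\xi_q=0$ otherwise. In both cases $\xi_q\in[0,1]$.

If $h_q\le z$, then Lemma 4.1 with $Q=\{1,\dots,q\}$ gives
$$M_q(z)-M_{q-1}(z)\ge\frac{2y_q}{U_q(z-2h_q)}.$$
Using $e^x-1\ge x$, we obtain for every $q$
$$U_{q-1}(z)-U_q(z)\ge U_q(z)\cdot\frac{M_q(z)-M_{q-1}(z)}2\ge y_q\xi_q.$$
Sum over $q$. Since $U_0(z)=1=\sum_qy_q$, this gives
$$U_n(z)\le\sum_qy_q(1-\xi_q).$$
Multiply by $U_n(z)$, and in the $q$-th term use $U_n(z)\le U_q(z-2h_q)\le1$. The result is (7).

Now integrate (7) over $z\ge0$. Copy $q$ contributes $y_qh_q$ through the first sum. It contributes at most $2y_qh_q$ through the second, because for every $H\ge h_q$,
$$\int_{h_q}^H\big(U_q(z-2h_q)-U_q(z)\big)\,dz=\int_{-h_q}^{h_q}U_q(z)\,dz-\int_{H-2h_q}^HU_q(z)\,dz\le2h_q.$$
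The lemma follows from (2). $\square$

### 4.5 Combining the bounds

It remains to remove the randomness and check the running time.

**Lemma 4.6** *Fix $\delta$, and let $\varphi$ be either the function (6) with fixed rational $a,b$, or the function $2e^{m/2}$. Suppose that $\mathbb E[Z_j]\le\beta C_j^*$ for every client $j$. Then an assignment of cost at most*
$$(e^\delta\gamma(\varphi)+2\delta)\,F^*+\beta\,C^*$$
*can be found deterministically in polynomial time.*

**Proof.** Since $y$ has polynomial encoding length, $K$ is polynomial, and so is the number of tokens. For either rate function, the numbers $\Phi_k$ can be computed in polynomial time. Algorithm 1 fixes one token per iteration. Each finite radius is zero or the sum of a distance and an earlier radius, so the radii have polynomial encoding length. Thus all radii and witness sets are found in polynomial time.

Let $X=\sum_vX_v+\sum_jZ_j$. By Lemma 3.5 and the hypothesis, $\mathbb E[X]$ is at most the stated bound. In particular, every $Z_j$ is finite on every sample of positive probability. By Lemmas 2.1, 3.4 and 3.5, each such sample yields an assignment of cost at most $X$.

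Suppose the outcomes of some tokens have been decided, in a way that has positive probability. The conditional expectation of $X$ can then be computed exactly in polynomial time:

- The probability that $t$ is active at $v$ is a product, with one factor for $t$ and one for each witness.
- For $Z_j$, sort the tokens of finite arrival time by that time. The probability that a given token is the first sampled one in this list is again a product.

We now decide the tokens with $0<\pi(t)<1$ one at a time, always choosing an outcome that does not increase the conditional expectation. The resulting sample has $X\le\mathbb E[X]$. $\square$

**Theorem 4.7** *There is a deterministic polynomial-time 1.9-approximation algorithm for metric facility location with hierarchical facility costs, for identical installation costs, arbitrary opening costs, and cost trees of any depth. Its solution costs at most 1.9 times the value of the linear program (1).*

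**Proof.** Use the rate function (6) with $a=1.35$ and $b=0.86$, and let $\delta=10^{-4}$. By Lemmas 4.2–4.4, $\mathbb E[Z_j]\le1.899\,C_j^*$ for every client. Moreover,
$$e^\delta\gamma(\varphi)+2\delta<1.00011\cdot1.8995+0.0002<1.9.$$
Lemma 4.6 gives an assignment of cost at most $1.9\,(F^*+C^*)$. $\square$

**Theorem 4.8** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(4+\epsilon)$-approximation algorithm for metric facility location with hierarchical facility costs, for ordered installation costs, arbitrary opening costs, and cost trees of any depth. Its solution costs at most $(4+\epsilon)F^*+3C^*$.*

**Proof.** Use $\varphi(m)=2e^{m/2}$, and choose $\delta$ so that $4e^\delta+2\delta\le4+\epsilon$. Apply Lemmas 4.5 and 4.6. $\square$

## 5 Conclusion

For identical installation costs, we have shown that the natural relaxation of metric facility location with hierarchical costs can be rounded within a factor of 1.9, whatever the depth of the tree. For ordered installation costs the factor is $4+\epsilon$. Before derandomization, the bounds hold in expectation for each node and each client separately.

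The problem contains uncapacitated facility location, so the hardness threshold of about 1.463 [7] applies, and a gap remains. Our rounding samples tokens independently, whereas the optimal algorithms for a single level [14, 8] reduce the fractional values near a facility once it opens. We do not know whether such dependence can be combined with nested sets, or whether deep hierarchies are strictly harder to approximate than a single level.
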